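\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cond}{Condition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\sieve}{\mathcal{S}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\wbar}{\bar\omega}

\title{The price of an unknown learning rate in Gibbs posterior inference on a L\'evy density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Gibbs posterior for a L\'evy density is specified by a loss, a prior and a {\em learning rate}. The learning rate is usually chosen last, in the hope that it will not affect the concentration rate. We determine when a prior can justify that hope. We consider densities on a window away from the origin that lie between two positive constants, priors on such densities that do not depend on the sample size, and a family of losses that includes least squares and the Poisson log-likelihood. We prove a Fano-type inequality, valid for every such prior, in which the entropy is multiplied by the ratio of two learning rates. It implies that a prior which adapts to smoothness at learning rate $\wbar$ has, at a smaller learning rate $\omega$, a worst-case rate no better than if only a fraction $\omega/\wbar$ of the data were used, even when the jumps are observed exactly. This is sharp for $\wbar$ above a fixed threshold. In particular, no such prior is rate-optimal on two Besov balls of different smoothness at all learning rates. More generally, for equicontinuous classes and rates of bias--variance form, we give an entropy condition that is necessary and sufficient for one prior to attain the rate at every learning rate. The upper bounds hold under discrete sampling, up to a discretization term.
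\end{abstract}

\section{Introduction}
\label{S:intro}

L\'evy processes are a standard model for asset prices that both diffuse and jump \citep{cont.tankov}. The jumps are governed by the L\'evy density $\psi^\star$, and the likelihood of a discretely sampled path is rarely available as a function of it. \citet{wang.martin} therefore proposed a {\em Gibbs posterior} \citep{zhang, bissiri}, which reweights a prior by $\exp\{-\omega t R_t(\psi)\}$. Here $t$ is the length of the observation period, $R_t$ is an empirical risk, and $\omega>0$ is the learning rate.

No model prescribes $\omega$. It is typically tuned after the prior has been fixed, for instance to calibrate credible sets \citep{syring.martin.gpc, lyddon, tanaka}. One would thus like a prior whose concentration rate is right whichever constant $\omega$ is used in the end. When the smoothness $\alpha$ of $\psi^\star$ is known, Wang and Martin obtain the minimax rate $t^{-\alpha/(2\alpha+1)}$ for every $\omega$. When $\alpha$ is unknown, their rate has an extra logarithm, and their theorem needs an inequality linking $\omega$ to the prior. This raises a question about Gibbs posteriors as a method. Could a better prior be adaptive, free of logarithms, and valid at all learning rates? If not, which rates can be had at all learning rates, and what does it cost to cover a given range of them?

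This paper answers these questions for priors supported on densities that lie between two positive constants. Unless stated otherwise, a prior does not depend on the sample size, and it is otherwise arbitrary. There are three main results.

The first, Theorem~\ref{thm:fano}, is a lower bound. Fano's inequality says that $e^H$ densities at mutual distances of order $\rho$ cannot be told apart before a time of order $H/\rho^2$. We show that, if the Gibbs posterior at learning rate $\wbar$ does not overfit at one density uniformly close to them, then at any learning rate $\omega \leq \wbar$ it cannot tell them apart before a time of order $(\wbar/\omega) H/\rho^2$. This holds even if the jumps are observed exactly and the loss is their negative log-likelihood.

The second, Theorem~\ref{thm:besov}, gives the price on the Besov scale. If a prior beats the minimax rate at a single interior point of an $\alpha$-smooth ball at learning rate $\wbar$, then its worst-case rate on that ball at $\omega \leq \wbar$ is no better than
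\[ (t\,\omega/\wbar)^{-\alpha/(2\alpha+1)}. \]
For each $\wbar$ above a fixed threshold, one prior attains this for all $\alpha$ and all $\omega \leq \wbar$. The constants in both bounds are free of the learning rates. So the answer to the first question is no.

The third and most general, Theorem~\ref{thm:main}, concerns an arbitrary equicontinuous class and an arbitrary rate of bias--variance form, which may vary from one density to another. It gives an entropy condition that is necessary and sufficient for one prior to attain the rate at every learning rate. For the trigonometric sieve it says that the oracle rate with penalty $\pen(K)$ is attainable if and only if $\pen(K)/K \to \infty$. Some loss is therefore unavoidable, but any diverging factor can replace the logarithm. Theorem~\ref{thm:escape} adds that the obstruction disappears if the learning rates are bounded above, or if they are bounded below and the prior may depend on $t$.

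Section~\ref{S:background} describes the model and earlier work, and Section~\ref{S:gibbs} defines the Gibbs posteriors. The results are stated in Section~\ref{S:theory}, and the priors that attain the upper bounds are built in Section~\ref{S:priors}. Section~\ref{S:discuss} discusses limitations. The Appendices contain all proofs.

\section{Background}
\label{S:background}

\subsection{Model}
\label{SS:model}

Let $X$ be a real L\'evy process with triplet $(\mu,\sigma,\Psi)$, so that
\[ \log \E\, e^{\mathrm{i} u X(t)} = t \Bigl\{ \mathrm{i}\mu u - \frac{\sigma^2u^2}{2} + \int (e^{\mathrm{i}ux} - 1 - \mathrm{i}ux 1_{|x|<1}) \, \Psi(dx) \Bigr\}; \]
see \citet{sato}. Fix a compact interval $D$, of length $|D|>0$, that does not contain the origin. The target is the density $\psi^\star$ of $\Psi$ on $D$, and $\|\cdot\|$ is the norm of $L_2(D)$.

We use two kinds of data. Under {\em discrete sampling}, the data are the increments $Y_i = X(i\Delta) - X((i-1)\Delta)$, $i=1,\ldots,n$, and $t = n\Delta$. In the {\em jump record}, the $Y_i$ are the sizes of those jumps up to time $t$ that fall in $D$. They form a Poisson process on $D$ with intensity $t\psi^\star$. The symbols $\prob_\psi$ and $\E_\psi$ refer to the jump record with $\psi^\star=\psi$. Constants $0<m<M<\infty$ are fixed throughout.

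\begin{cond}
\label{cond:data}
One of the following holds.
\begin{enumerate}
\item The data are the jump record, and $\psi^\star \leq M$ on $D$. In this case put $\delta=0$.
\item The data are discretely sampled with $\Delta \leq 1$. On a closed interval $D'$ that excludes the origin and contains $D$ in its interior, $\Psi$ has a density $\psi^\star \leq M$ that is H\"older continuous of order $\gamma \in (0,1]$. In this case put $\delta^2 = C_X \Delta^\gamma$, where $C_X$ is a constant depending on the process, supplied by Lemma~\ref{lem:loss}.
\end{enumerate}
\end{cond}

Our upper bounds hold under Condition~\ref{cond:data}, with $\delta^2$ added to the squared rate. If $n\Delta^2=O(1)$, then $\delta^2=O(t^{-\gamma})$. This is at most of order $t^{-1}$ when $\gamma=1$, and at most of order $t^{-2\alpha/(2\alpha+1)}$ when $\gamma=\min(\alpha,1)$ and $\alpha \geq \frac12$.

Our lower bounds are stated for the jump record, so discretization is not their cause. They carry over to discrete sampling as follows. For a compound Poisson process with total jump rate $\lambda$, the nonzero increments equal the jumps except with probability at most $\lambda^2 n\Delta^2/2$. Expected posterior probabilities under the two kinds of data then differ by at most this amount.

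\subsection{Existing approaches}
\label{SS:old}

Projection estimators of $\psi^\star$ are studied by \citet{figueroa} and \citet{ueltzhofer}, and spectral estimators by \citet{trabs}, among others. \citet{wang.martin} combine the least squares contrast with a prior on the trigonometric sieve that gives dimension $K$ a weight $e^{-\beta K\log K}$. Their adaptive theorem gives the rate $(\log t)^{1/2}t^{-\alpha/(2\alpha+1)}$ when $n\Delta^{5/3}=O(1)$ and $\beta$ exceeds about $2\omega\sup_D\psi^\star$.

General concentration theorems for Gibbs and fractional posteriors assume that the learning rate is small enough \citep{zhang, bhattacharya, grunwald.mehta, syring.martin.rates}. \citet{birge} and \citet{baraud} express the requirement on the prior through ratios of masses of concentric balls. For the ordinary posterior, \citet{gao.zhou} obtain adaptation without logarithms from a prior that does not depend on the sample size, and \citet{hoffmann} obtain it from priors that do.

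It is also known that particular procedures fail when the data are weighted too heavily. \citet{grunwald.ommen} exhibit this for Bayesian regression in a misspecified model, and \citet{birge.massart} show that penalized least squares overfits when the penalty is below a minimal level. The latter is the closest precedent for the mechanism studied here. Those results concern specified priors or families of models, whereas ours concern all priors on the parameter space. They cannot come from an argument at a single sample size, since the obstruction vanishes for priors that depend on $t$. In form, Theorem~\ref{thm:besov} resembles the constrained risk inequality of \citet{brown.low}, in which superefficiency at one point is paid for elsewhere. In $L_2$, however, estimators can adapt at no cost in rate, so the price found here is specific to Gibbs posteriors. We know of no earlier lower bound that relates two learning rates for an arbitrary prior.

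\section{Gibbs posterior distribution}
\label{S:gibbs}

The parameter space is
\[ \Theta = \{\psi \in L_2(D): m \leq \psi \leq M\}, \]
and a {\em prior} is a Borel probability measure $\Pi$ on $\Theta$. To evaluate $\psi$ at a point $x$, take the upper limit of its averages over $D \cap [x-1/j,x+1/j]$ as $j \to \infty$. This version has values in $[m,M]$ and is jointly measurable in $(\psi,x)$.

Let $h$ be continuously differentiable on $[m,M]$, with $a^{-1} \leq h' \leq a$ for some $a \geq 1$, and let $\Gamma'(y)=yh'(y)$. The empirical risk is the Bregman contrast
\[ R_t(\psi) = \int_D \Gamma(\psi(x)) \, dx - \frac1t \sum_{i: Y_i \in D} h(\psi(Y_i)). \]
The choice $h(y)=2y$ gives the least squares contrast used by \citet{wang.martin}. The choice $h(y)=\log y$ makes $tR_t$ the negative log-likelihood of the jump record. The Gibbs posterior at learning rate $\omega$ is
\[ \Pi_{t,\omega}(d\psi) = \frac{e^{-\omega t R_t(\psi)} \, \Pi(d\psi)}{\int_\Theta e^{-\omega t R_t(\psi')} \, \Pi(d\psi')}, \]
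and its risk is
\[ \risk_{t,\omega}(\psi^\star) = \E \int \|\psi-\psi^\star\|^2 \, \Pi_{t,\omega}(d\psi). \]
By Jensen's inequality, this also bounds the mean squared error of the posterior mean.

\section{Gibbs posterior concentration rates}
\label{S:theory}

\subsection{Setup and objectives}
\label{SS:setup}

Write $B(\psi,r)$ for the closed ball in $\Theta$. A set is {\em $\rho$-separated} if its distinct points are at distance at least $\rho$. Constants may always depend on $(a,m,M,D)$.

Let $\F \subseteq \Theta$ be nonempty, and let $\eps_t(\psi)>0$ be given for $t>0$ and $\psi \in \F$. A prior {\em attains the rate $\eps_t$ on $\F$ at learning rate $\omega$} if, for some constant $C$,
\begin{equation}
\label{eq:attain}
\E_\psi \, \Pi_{t,\omega}\{B(\psi, C\eps_t(\psi))\} \geq \tfrac12 \quad \text{for all $\psi \in \F$ and $t>0$}.
\end{equation}
The constant may depend on $\omega$ in any way. This is a weak requirement, which strengthens the lower bounds. The upper bounds control $\risk_{t,\omega}$, and so imply \eqref{eq:attain} by Markov's inequality. Our objective is to find the rates that one prior can attain at many learning rates. We treat finite families first, then Besov balls, and then arbitrary classes.

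The upper bounds use the notation
\[ v_\omega = a^2 M e^{aM\omega}, \qquad \text{and $\omega_*$, the solution of } \omega_* v_{\omega_*} = (8a)^{-1}. \]

\subsection{Case 1: Finite families}
\label{SS:finite}

\begin{cond}
\label{cond:packing}
For some $A \geq 1$ and $\rho>0$, the densities $\psi_0,\psi_1,\ldots,\psi_J \in \Theta$ satisfy
\begin{enumerate}
\item $\|\psi_i-\psi_j\| \geq \rho$ for $1 \leq i<j \leq J$, and $\|\psi_i-\psi_0\| \leq A\rho$ for all $i$;
\item $\|\psi_i-\psi_0\|_\infty \leq \eta_A := m/\{3584\,a^4(A+1)^2\}$ for all $i$.
\end{enumerate}
\end{cond}

\begin{thm}
\label{thm:fano}
For each $A \geq 1$ there is $c_A>0$, and for each $A \geq 1$ and $\wbar>0$ there are $\kappa,C>0$, with the following property. Suppose Condition~\ref{cond:packing} holds, let $0<H \leq \log J$, and put $\bar t = c_A H/\rho^2$. Then every prior satisfies at least one of the following:
\begin{enumerate}
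\item[{\rm (i)}] $\E_{\psi_0} \Pi_{\bar t,\wbar}\{B(\psi_0,\kappa\rho)\} \leq C/H$;
\item[{\rm (ii)}] there is an $i \geq 1$ such that
\[ \E_{\psi_i} \Pi_{t,\omega}\Bigl\{B\Bigl(\psi_i,\frac{\rho}{4a^2}\Bigr)\Bigr\} \leq \frac CH \quad \text{whenever } \omega \leq \wbar \text{ and } t \leq \frac{\wbar}{4\omega}\,\bar t. \]
\end{enumerate}
\end{thm}

The idea is as follows. At time $\bar t$, noise makes one of the $\psi_i$ fit the data better than the true $\psi_0$, by an amount of order $H$. At learning rate $\wbar$ this is worth a factor $e^{c\wbar H}$. To stay near $\psi_0$, the prior must discount a neighborhood of some $\psi_i$ by a comparable factor. When that $\psi_i$ is true, the data offset the discount only at speed $\omega\rho^2$, which takes a time of order $\wbar H/(\omega\rho^2)$.

The difficulty is that an arbitrary prior can also overfit inside each neighborhood, so prior mass is not the right measure of the discount. The proof uses an expected log-partition function instead, and compares it across the two learning rates by thinning the Poisson process. This is why $c_A$ and the factor $1/4$ do not depend on the learning rates.

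\subsection{Case 2: Besov balls}
\label{SS:besov}

For $\alpha>0$, let $|\psi|_\alpha = \sup_{y>0} y^{-\alpha}\|\nabla_y^r\psi\|$. Here $\nabla_y^r$ is the difference of order $r=\lfloor\alpha\rfloor+1$ and step $y$, and the norm is taken over those $x$ with $x, x+ry \in D$. The Besov ball is $\B^\alpha(L) = \{\psi \in \Theta: |\psi|_\alpha \leq L\}$, for $L>0$. Call $\psi_0$ an {\em interior point} if $|\psi_0|_\alpha<L$ and its values lie in a compact subinterval of $(m,M)$.

\begin{thm}
\label{thm:besov}
\mbox{}
\begin{enumerate}
\item[{\rm (a)}] Let $\psi_0$ be an interior point of $\B^\alpha(L)$. There is $c=c(\alpha,L,\psi_0)>0$ with the following property. Suppose a prior and a learning rate $\wbar$ satisfy
\begin{equation}
\label{eq:super}
\liminf_{t\to\infty} \E_{\psi_0} \Pi_{t,\wbar}\{B(\psi_0, \kappa\, t^{-\alpha/(2\alpha+1)})\} > 0 \quad \text{for every $\kappa>0$}.
\end{equation}
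Then, for every $\omega \leq \wbar$,
\[ \inf_{\psi \in \B^\alpha(L)} \E_\psi \Pi_{t,\omega}\bigl\{ B\bigl(\psi, c\,(t\omega/\wbar)^{-\alpha/(2\alpha+1)}\bigr) \bigr\} \to 0, \quad t \to \infty. \]
\item[{\rm (b)}] For each $\wbar \geq \omega_*$ there is a prior such that, under Condition~\ref{cond:data},
\[ \risk_{t,\omega}(\psi^\star) \leq C_{\alpha,L} \bigl\{ (t\omega/\wbar)^{-2\alpha/(2\alpha+1)} + \delta^2 \bigr\} \]
for all $\alpha,L,t>0$, all $\psi^\star \in \B^\alpha(L)$ and all $\omega \leq \wbar$. The constant does not depend on $\omega$ or $\wbar$.
\end{enumerate}
\end{thm}

Hypothesis \eqref{eq:super} is a minimal form of adaptation: at one point, the posterior does better than the minimax rate. The prior in (b) satisfies it at the constant density $(m+M)/2$, which is an interior point of every Besov ball. The two parts therefore match. For an adaptive prior, covering a range of learning rates costs the ratio of its endpoints in sample size, up to a constant.

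\begin{cor}
\label{cor:two}
Let $0<\alpha<\alpha'$ and $L,L'>0$. If a prior attains $t^{-\alpha'/(2\alpha'+1)}$ on $\B^{\alpha'}(L')$ at an unbounded set of learning rates, then it attains $t^{-\alpha/(2\alpha+1)}$ on $\B^\alpha(L)$ at no learning rate.
\end{cor}

\subsection{Case 3: Arbitrary classes}
\label{SS:general}

A {\em complexity function} on $\F$ is a map $\K: \F \times (0,\infty) \to [1,\infty)$ that is nonincreasing in its second argument. Think of $\K(\psi,r)$ as the number of parameters charged for describing $\psi$ to accuracy $r$. Its rate is defined by
\begin{equation}
\label{eq:rate}
\eps_t^2(\psi) = \inf_{r>0} \{ r^2 + \K(\psi,r)/t \}.
\end{equation}
For example, $\K(\psi,r)=\max(1,r^{-1/\alpha})$ gives a rate of order $t^{-\alpha/(2\alpha+1)}$, where $\alpha$ may depend on $\psi$. Up to a factor $\sqrt2$, every rate that decreases to zero, with $t\eps_t^2$ nondecreasing and at least one, has this form: take $\K(\psi,r) = r^2\inf\{t: \eps_t(\psi) \leq r\}$.

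\begin{cond}
\label{cond:slack}
There is $C_0 \geq 1$ with the following property. For every $A \geq 1$ and $p>0$ there is $C \geq 1$ such that
\begin{equation}
\label{eq:slack}
\log|S| \leq p \max_{\psi \in S} \K(\psi,\rho/C_0) + C\,\K(\psi_0,\rho/C)
\end{equation}
for all $\psi_0 \in \F$, all $\rho>0$, and all finite nonempty $\rho$-separated sets $S \subseteq \F \cap B(\psi_0,A\rho)$.
\end{cond}

In words, wherever the local entropy is much larger than the complexity charged to a nearby point, it must be negligible compared with the complexity charged to the points that create it. A rate may be locally tight or locally adaptive, but not both.

\begin{thm}
\label{thm:main}
Let $\K$ be a complexity function on $\F \subseteq \Theta$, with rate \eqref{eq:rate}.
\begin{enumerate}
\item[{\rm (a)}] If Condition~\ref{cond:slack} holds, then there is a prior, not depending on $t$, $\Delta$ or $\omega$, such that under Condition~\ref{cond:data}, for all $\omega>0$ and $t>0$,
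\begin{equation}
\label{eq:oracle}
\risk_{t,\omega}(\psi^\star) \leq C_\omega \Bigl[ \inf_{\psi \in \F} \{ \|\psi-\psi^\star\|^2 + \eps_t^2(\psi) \} + \delta^2 \Bigr].
\end{equation}
The constant $C_\omega$ does not depend on $t$, $\Delta$ or the process. In particular, the prior attains $\eps_t$ on $\F$ at every learning rate.
\item[{\rm (b)}] Conversely, if $\F$ is equicontinuous and some prior attains $\eps_t$ on $\F$ at an unbounded set of learning rates, then Condition~\ref{cond:slack} holds.
\end{enumerate}
\end{thm}

The prior in (b) need not be supported on $\F$. Condition~\ref{cond:slack} does not involve $h$, so for equicontinuous classes the same rates are attainable with the least squares contrast as with the tempered likelihood.

Let $\sieve_K$ be the span of the first $K$ trigonometric basis functions on $D$, with $\sieve_1$ the constants, and let $\psi_K^\perp$ be the projection of $\psi$ onto $\sieve_K$.

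\begin{cor}
\label{cor:sieve}
Let $\pen: \{1,2,\ldots\} \to [1,\infty)$ be nondecreasing, and put
\[ \eps_t^2(\psi) = \inf_K \{ \|\psi-\psi_K^\perp\|^2 + \pen(K)/t \}. \]
Some prior attains $\eps_t$ on $\Theta$ at every learning rate if and only if $\pen(K)/K \to \infty$. In that case there is a prior satisfying \eqref{eq:oracle} with $\F=\Theta$.
\end{cor}

For instance, take $\pen(K)=K\log(eK)$. At every learning rate, one prior then has the rate $t^{-1/2}$ on each $\sieve_K \cap \Theta$, and the rate $(t/\log t)^{-\alpha/(2\alpha+1)}$ at those $\psi \in \Theta$ with $\|\psi-\psi_K^\perp\| = O(K^{-\alpha})$. The logarithm can be replaced by any slower diverging factor, but not by a constant.

The last theorem shows that the obstruction needs all of its ingredients. Once any one of them is removed, Gibbs posteriors do as well as estimators.

\begin{thm}
\label{thm:escape}
Let $\K$ be a complexity function on $\F \subseteq \Theta$. Suppose there are estimators $\hat\psi_t$ and a constant $C_* \geq 1$ with $\prob_\psi\{\|\hat\psi_t-\psi\| \leq C_*\eps_t(\psi)\} \geq \frac12$ for all $\psi \in \F$ and $t>0$. Then, under Condition~\ref{cond:data}, the bound \eqref{eq:oracle} can be achieved in each of the following ways:
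\begin{enumerate}
\item[{\rm (a)}] by one prior, for all $\omega \leq \wbar$, where $\wbar$ is given;
\item[{\rm (b)}] by priors that depend on $t$, for all $\omega \geq \underline\omega$, where $\underline\omega>0$ is given;
\item[{\rm (c)}] by one prior, for all $\omega$, after $\K$ is replaced by $\K\,\lambda(\K)$, where $\lambda \geq 1$ is any nondecreasing unbounded function;
\item[{\rm (d)}] by one prior, for all $\omega$, if $\K(\psi,r)$ does not depend on $\psi$.
\end{enumerate}
\end{thm}

\section{Construction of the priors}
\label{S:priors}

\subsection{A prior for Besov balls}
\label{SS:prior.besov}

For each integer $r \geq 1$, the interval wavelets of \citet{cdv} provide an orthonormal basis $(e_{rk})_{k \geq 1}$ of $L_2(D)$ such that, for $\alpha<r$ and $\psi \in \B^\alpha(L)$,
\begin{equation}
\label{eq:wavelet}
\sum_{k \geq K} \Bigl( \int_D \psi\, e_{rk} \Bigr)^2 \leq C_{\alpha,r,L} \, K^{-2\alpha}, \quad K \geq 1.
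\end{equation}
A {\em code} is a tuple $(r,j,K,z)$, where $r,j,K$ are positive integers and $z \in \mathbb{Z}^K$. It represents the function $2^{-j}\sum_{k \leq K} z_k e_{rk}$, clipped to $[m,M]$. We write $v$ for both the code and the function. Its length is
\[ \ell(v) = r + j + 3K + \sum_{k \leq K} \log(1+z_k^2). \]
Since $\sum_{z \in \mathbb{Z}} (1+z^2)^{-1} < e^2$, we have $\sum_v e^{-\ell(v)} \leq 1$. The prior for Theorem~\ref{thm:besov}(b) draws $v$ with probability proportional to $\exp\{-(\wbar/\omega_*)\ell(v)\}$. Its analysis is the minimum description length argument of \citet{barron.cover} and \citet{zhang}.

\subsection{A prior for arbitrary classes}
\label{SS:prior.general}

A prior on codes pays for every digit of precision, which costs a logarithm when the rate is close to $t^{-1/2}$. For Theorem~\ref{thm:main} we use the limit of a Markov chain on finer and finer nets. Redistributing mass from scale to scale is the idea behind the construction of doubling measures by \citet{volberg}; see also \citet{wu} and \citet{luukkainen}. Here the doubling constant varies with location and scale, and we also need to control sums of small powers of masses. Such sums were used for posterior consistency by \citet{walker}.

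The construction uses \eqref{eq:slack} only for $(A,p)=(60,1)$. Let $C_1$ be the larger of $C_0$ and the constant $C$ for this pair. For $k \geq 0$ and $\psi \in \F$, put
\[ \rho_k = 4M|D|^{1/2}\,10^{-k}, \qquad \ell_k(\psi) = \lceil \K(\psi,\rho_k/C_1) \rceil, \qquad w_k(\psi) = e^{-(2C_1+2)\ell_k(\psi)}. \]
Then $w_{k+1} \leq w_k \leq 1/3$, and the diameter of $\Theta$ is at most $\rho_0/4$.

Take a maximal $\rho_k$-separated subset of $\{\ell_k \leq 1\}$, extend it to one of $\{\ell_k \leq 2\}$, and so on. The union $V_k \subseteq \F$ is countable and $\rho_k$-separated, and
\begin{equation}
\label{eq:net}
\text{each $\psi \in \F$ has a $v \in V_k$ with $\|\psi-v\| \leq \rho_k$ and $w_k(v) \geq w_k(\psi)$.}
\end{equation}
A ball of radius $30\rho_k$ contains at most $e^{2C_1L}$ points of $V_k$ with $\ell_k=L$. This follows from \eqref{eq:slack}, with one of these points as $\psi_0$. Hence, for every $\psi \in \Theta$,
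\begin{equation}
\label{eq:kraft}
\sum_{v \in V_k \cap B(\psi,30\rho_k)} w_k(v) \leq \sum_{L \geq 1} e^{-2L} < \tfrac13.
\end{equation}

Let $\xi_0$ be the single point of $V_0$. Given $\xi_k=u \in V_k$, draw $\xi_{k+1} \in V_{k+1}$ as follows.
\begin{enumerate}
\item Jump to each $v \in V_{k+1}$ with $\|u-v\| \leq 2\rho_k$ with probability $w_{k+1}(v)^3$.
\item Jump to each $v \in V_{k+1}$ with $2\rho_k < \|u-v\| \leq 3\rho_k$ with probability $w_{k+1}(v)^5$.
\item Otherwise make the {\em default move}, to a fixed point of $V_{k+1}$ within $\rho_{k+1}$ of $u$.
\end{enumerate}
This is well defined by \eqref{eq:net} and \eqref{eq:kraft}. The chain converges to some $\xi_\infty \in \Theta$, and
\begin{equation}
\label{eq:travel}
\|\xi_i-\xi_k\| \leq 4\rho_k, \quad k \leq i \leq \infty.
\end{equation}
The prior for Theorem~\ref{thm:main}(a) is the law of $\xi_\infty$.

\section{Discussion}
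\label{S:discuss}

When the complexity is known, one prior serves every learning rate and only the constant changes. For adaptive priors this is no longer so. On the Besov scale, a prior that is exactly rate-optimal and adaptive has a ceiling on its learning rate, and working below that ceiling by a given factor costs the same factor in sample size. The inequality linking $\beta$ and $\omega$ in \citet{wang.martin}, and the logarithm in their rate, should be read together. Within our class of priors, either can be removed, but a prior free of the first must lose some diverging factor.

The results have limits. The lower bounds apply to priors on uniformly bounded densities, so they cover Gaussian series priors only after restriction to $\Theta$. The converse in Theorem~\ref{thm:main} uses equicontinuity, and we do not know the right condition without it. The constants are not optimized, and the priors of Section~\ref{S:priors} are meant to show what is attainable, not to be computed. We have treated deterministic learning rates and concentration in $L_2$, and have not addressed coverage of credible sets.

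Each property of Poisson noise used below has a classical Gaussian counterpart. We therefore expect the same trade-off in the white noise model, where a wrong learning rate is a misspecified noise variance, but we have not worked this out here.

\appendix

\section{Proofs of the theorems}

Lemmas are stated where they are needed and proved in Appendix~\ref{S:lemmas}. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Preliminaries}

Define a measure $Q$ on $D$ by $Q(dx)=\psi^\star(x)\,dx$ for the jump record, and by $Q(dx)=\Delta^{-1}\prob(Y_1 \in dx)$ under discrete sampling. Let
\[ \nu(f) = \sum_{i: Y_i \in D} f(Y_i) - t\int_D f \, dQ. \]
For a reference point $\psi_0 \in \Theta$, put $f_\psi = h \circ \psi - h \circ \psi_0$ and $\ex(\psi) = \E\{R_t(\psi)-R_t(\psi_0)\}$. Then $t\{R_t(\psi)-R_t(\psi_0)\} = t\ex(\psi)-\nu(f_\psi)$, so
\[ \Pi_{t,\omega}(B) = \frac{N(B)}{N(\Theta)}, \qquad N(B) = \int_B e^{-\omega t\ex(\psi) + \omega\nu(f_\psi)} \, \Pi(d\psi). \]

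\begin{lem}
\label{lem:loss}
Under Condition~\ref{cond:data}, $C_X$ can be chosen so that the following holds. Put $b^2 = 2a^3\|\psi_0-\psi^\star\|^2 + (2a^3+aM)\delta^2$. For all $\psi_0,\psi,\psi' \in \Theta$ and $|s| \leq \omega$,
\begin{gather}
(4a)^{-1}\|\psi-\psi_0\|^2 - b^2 \leq \ex(\psi) \leq a\|\psi-\psi_0\|^2 + b^2, \label{eq:excess} \\
\log \E\, e^{s\nu(f_\psi-f_{\psi'})} \leq v_\omega s^2 t\,(\|\psi-\psi'\|^2+b^2). \label{eq:mgf}
\end{gather}
\end{lem}

In particular, for $0<u \leq \omega_*$,
\begin{equation}
\label{eq:safe}
\E\, e^{-ut\{R_t(\psi)-R_t(\psi_0)\}} \leq \exp\{ -ut\|\psi-\psi_0\|^2/(8a) + 2utb^2 \}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fano}}

In this proof and its two lemmas, $C$ may depend on $A$ and $\wbar$. Define
\[ s = \frac{1}{a\eta_A} = \frac{3584\,a^3(A+1)^2}{m}, \qquad c_A = \frac{1}{8a^2Ms^2e^{2aMs}(A+1)^2}, \]
and put
\[ R=(A+1)\rho, \qquad \tau=\bar t/2, \qquad U = a\bar tR^2 = ac_A(A+1)^2H, \qquad \kappa^2=\min\{1,(\wbar v_{\wbar})^{-1}\}. \]
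Let $B_0=B(\psi_0,\kappa\rho)$ and $B_i=B(\psi_i,\rho/(4a^2))$ for $i \geq 1$. All these balls lie in $B(\psi_0,R)$. If one of them has prior mass zero, then (i) or (ii) is immediate, so assume that none does.

For a finite signed measure $\chi$ on $D$ and $i \geq 0$, put
\[ G_i(\chi) = \log \int_{B_i} e^{\chi(f_\psi)} \, \Pi(d\psi), \qquad g_{i,\chi} = \int_{B_i} f_\psi \, e^{\chi(f_\psi)-G_i(\chi)} \, \Pi(d\psi). \]
Jensen's inequality gives
\begin{equation}
\label{eq:tangent}
G_i(\chi+\chi') \geq G_i(\chi) + \chi'(g_{i,\chi}).
\end{equation}
Let $\nu'$ be a centered Poisson process on $D$ with intensity $\tau\psi_0$, and put $F_i = \E\,G_i(\wbar\nu')$.

\begin{lem}
\label{lem:free}
Let $\omega \leq \wbar$ and $t \leq \wbar\bar t/(4\omega)$, and let $\nu$ be a centered Poisson process with intensity $t\psi_j$, for some $j \geq 1$. For every $i \geq 0$,
\[ \log\Pi(B_i) \leq \E\,G_i(\omega\nu) \leq F_i, \]
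and the variances of $G_i(\omega\nu)$ and $G_i(\wbar\nu')$ are at most $CU$.
\end{lem}

The next lemma is a one-sided Sudakov minoration. Minorations for processes of this kind go back to \citet{talagrand}. We give a direct proof, in which the maximum is smoothed as in \citet{chatterjee}.

\begin{lem}
\label{lem:sudakov}
Let $I \subseteq \{1,\ldots,J\}$ with $|I| \geq e^H/2$. For $i \in I$, let $g_i$ be the mean of $f_\psi$ under a probability measure on $B_i$. If $\nu''$ is a centered Poisson process with intensity $\tau\psi_0$, then
\[ \prob\Bigl\{ \max_{i \in I} \nu''(g_i) < 6U \Bigr\} \leq C/H. \]
\end{lem}

Call an event {\em likely} if its complement has probability at most $C/H$. There are two cases.

{\em First case: $F_i \geq \log\Pi(B_0)-2\wbar U$ for all $i \geq 1$.} We prove (i). The truth is $\psi_0$, so $b=0$, and $(t,\omega)=(\bar t,\wbar)$. Split the period into halves, so that $\nu=\nu'+\nu''$ with independent terms. Let
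\[ I = \{ i \geq 1: G_i(\wbar\nu') \geq F_i-\wbar U \}. \]
By Lemma~\ref{lem:free} and Chebyshev's inequality, $\prob(i \notin I) \leq C/H$ for each $i$. By Markov's inequality, $|I| \geq J/2$ is likely. Condition on $\nu'$ and apply Lemma~\ref{lem:sudakov} with $g_i=g_{i,\wbar\nu'}$. It is then likely that $\nu''(g_i) \geq 6U$ for some $i \in I$. Since $\bar t\,\ex \leq U$ on $B_i$ by \eqref{eq:excess}, inequality \eqref{eq:tangent} gives, for that $i$,
\[ \log N(\Theta) \geq -\wbar U + G_i(\wbar\nu') + \wbar\nu''(g_i) \geq F_i + 4\wbar U \geq \log\Pi(B_0) + 2\wbar U. \]
On the other hand, $\ex \geq 0$ and \eqref{eq:mgf} give
\[ \E\,N(B_0) \leq \Pi(B_0)\exp(v_{\wbar}\wbar^2\bar t\kappa^2\rho^2) \leq \Pi(B_0)\,e^{\wbar U}. \]
So $\log N(B_0) \leq \log\Pi(B_0)+\frac32\wbar U$ is likely. Hence $\Pi_{\bar t,\wbar}(B_0) \leq e^{-\wbar U/2}$ is likely, and (i) follows.

{\em Second case: $F_i < \log\Pi(B_0)-2\wbar U$ for some $i \geq 1$.} We prove (ii) for this $i$. The truth is now $\psi_i$, and $\nu$ has intensity $t\psi_i$. The posterior has a density with respect to $\Pi$ proportional to $\exp\{-\omega t\ex_i(\psi)+\omega\nu(f_\psi)\}$, where $\ex_i(\psi)=\E_{\psi_i}\{R_t(\psi)-R_t(\psi_i)\}$. By \eqref{eq:excess} with reference point $\psi_i$, we have $\ex_i \geq 0$ everywhere and $\omega t\ex_i \leq \omega taR^2 \leq \wbar U/4$ on $B_0$. Therefore
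\[ \log\Pi_{t,\omega}(B_i) \leq G_i(\omega\nu) - G_0(\omega\nu) + \wbar U/4. \]
By Lemma~\ref{lem:free}, it is likely that $G_i(\omega\nu) \leq F_i+\wbar U/2$ and $G_0(\omega\nu) \geq \log\Pi(B_0)-\wbar U/2$. Then $\Pi_{t,\omega}(B_i) \leq e^{-3\wbar U/4}$, and (ii) follows.

\subsection{Proofs of Theorem~\ref{thm:besov} and Corollary~\ref{cor:two}}

{\em Part (a).} Divide $D$ into $K$ equal intervals. Fix a nonzero smooth function with compact support in $(0,1)$, and let $\phi_k$ be its copy on the $k$th interval, obtained by an affine change of variable. For $z \in \{0,1\}^K$ put
\[ \psi_z = \psi_0 + c_1K^{-\alpha}\sum_k z_k\phi_k. \]
We have $|\nabla_y^r(\psi_z-\psi_0)| \leq Cc_1K^{-\alpha}\min\{1,(Ky)^r\} \leq Cc_1y^\alpha$. So, for small $c_1$ and all large $K$, every $\psi_z$ lies in $\B^\alpha(L)$ and $\|\psi_z-\psi_0\|_\infty \leq \eta_2$.

By the Varshamov--Gilbert bound \citep[Lemma~4.7]{massart}, there are at least $e^{K/8}$ words $z$, any two of which differ in at least $K/4$ places. The corresponding densities satisfy Condition~\ref{cond:packing} with $A=2$ and $\rho=c_2K^{-\alpha}$, where $2\rho$ is the norm of $c_1K^{-\alpha}\sum_k\phi_k$.

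Given $t$, put $\bar t=4\omega t/\wbar$. Let $K$ be the smallest positive integer for which $H:=\bar t\rho^2/c_A$ is at most $K/8$. As $t \to \infty$, we have $H \to \infty$ and $\rho \sim c_3\bar t^{\,-\alpha/(2\alpha+1)}$, where $c_3$ involves neither the prior nor the learning rates. By \eqref{eq:super}, alternative (i) of Theorem~\ref{thm:fano} fails for all large $t$. So (ii) holds, which is the assertion.

{\em Part (b).} Use the prior of Section~\ref{SS:prior.besov}. Put $\Lambda=\wbar/\omega$ and $u=\min(\omega,\omega_*)$, and note that $u\Lambda \geq \omega_*$. Take a code $v_0$ as the reference point. Since $\min(1,x) \leq x^{u/\omega}$,
\[ \Pi_{t,\omega}(v) \leq \Bigl\{\frac{\Pi_{t,\omega}(v)}{\Pi_{t,\omega}(v_0)}\Bigr\}^{u/\omega} \leq e^{-\ell(v)+u\Lambda\ell(v_0)/\omega_*} \, e^{-ut\{R_t(v)-R_t(v_0)\}}. \]
By \eqref{eq:safe} and $\sum_v e^{-\ell(v)} \leq 1$, for $x>0$,
\[ \E\,\Pi_{t,\omega}(\|v-v_0\|^2>x) \leq \exp\{ -utx/(8a) + 2utb^2 + u\Lambda\ell(v_0)/\omega_* \}. \]
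Integrate the smaller of this bound and one over $x$, and use $1/u \leq \Lambda/\omega_*$. This gives
\begin{equation}
\label{eq:mdl}
\risk_{t,\omega}(\psi^\star) \leq C\{ \|v_0-\psi^\star\|^2 + \Lambda\ell(v_0)/t + \delta^2 \},
\end{equation}
with $C$ free of the learning rates.

To choose $v_0$, fix $K$ and let $r=\lfloor\alpha\rfloor+1$. Let $j \geq 1$ be minimal with $2^j \geq K^{\alpha+1/2}$, and let $z_k$ be $2^j\int_D\psi^\star e_{rk}$ rounded toward zero. Clipping does not increase the distance to $\psi^\star$, so \eqref{eq:wavelet} gives $\|v_0-\psi^\star\|^2 \leq CK^{-2\alpha}$. By \eqref{eq:wavelet} and the concavity of the logarithm on each block $2^i \leq k<2^{i+1}$,
\[ \sum_{k \leq K}\log(1+z_k^2) \leq \sum_{i \geq 0:\, 2^i \leq K} 2^i \log\{1+C(K/2^i)^{2\alpha+1}\} \leq CK. \]
Thus $\ell(v_0) \leq CK$. If $t \geq \Lambda$, take $K=\lceil(t/\Lambda)^{1/(2\alpha+1)}\rceil$ in \eqref{eq:mdl}. If $t<\Lambda$, the bound holds because $\Theta$ is bounded.

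{\em Corollary~\ref{cor:two}.} The constant $\psi_0=(m+M)/2$ lies in $\B^{\alpha'}(L')$, so \eqref{eq:super} holds for arbitrarily large $\wbar$. Given $\omega$ and $C$, choose such an $\wbar \geq \omega$ with $c\,(\wbar/\omega)^{\alpha/(2\alpha+1)}>C$. Part (a) shows that \eqref{eq:attain} fails for large $t$.

\subsection{Proof of Theorem~\ref{thm:main}}

{\em Part (a).} Use the prior of Section~\ref{SS:prior.general}, and let $\mu_k$ be the law of $\xi_k$.

\begin{lem}
\label{lem:doubling}
For all $\psi \in \F$ and $k \geq 0$,
\begin{align}
\mu_k\{B(\psi,9\rho_k)\} & \leq w_k(\psi)^{-4} \, \mu_k\{B(\psi,\rho_k)\}, \label{eq:horizontal} \\
\mu_k\{B(\psi,\rho_k)\} & \leq w_{k+1}(\psi)^{-3} \, \mu_{k+1}\{B(\psi,\rho_{k+1})\}. \label{eq:vertical}
\end{align}
\end{lem}

\begin{lem}
\label{lem:power}
For all $\psi_0 \in \F$, $p \in (0,1]$, $j \geq 0$ and $l \geq 1$,
\[ \sum_{u \in V_{j+l} \cap B(\psi_0,\rho_j/3)} \mu_{j+l}(u)^p \leq \mu_j\{B(\psi_0,\rho_j)\}^p \Bigl\{ 1 + w_j(\psi_0)^{-4} \sum_{i=j+1}^{j+l} \ \sum_{v \in V_i \cap B(\psi_0,\rho_j)} w_i(v)^p \Bigr\}. \]
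\end{lem}

Fix $\omega$. Choose $p \in (0,\frac12]$ and $A=10^l$, with $l \geq 2$ an integer, such that
\begin{equation}
\label{eq:pair}
\omega v_\omega (2p+16A^{-2}) \leq 1/6400.
\end{equation}
From here on we use \eqref{eq:slack} only for this pair. Let $C_2$ be the larger of its constant and $C_1$. Constants may now depend on $\omega$, $A$, $p$ and $C_2$.

Fix a reference point $\psi_0 \in \F$ and $r>0$, and put $\eps^2=r^2+\K(\psi_0,r)/t$. Then $1 \leq \K(\psi_0,r') \leq t\eps^2$ for all $r' \geq \eps$. The shells
\[ \mathcal{A}_j = \{\psi \in \Theta: \rho_j/40 < \|\psi-\psi_0\| \leq \rho_j/4\}, \quad j \geq 0, \]
cover $\Theta\setminus\{\psi_0\}$. We claim that there are $c>0$ and $C_3 \geq AC_2$ such that
\begin{equation}
\label{eq:shell}
\E\,\Pi_{t,\omega}(\mathcal{A}_j) \leq e^{-ct\rho_j^2} \quad \text{whenever } \rho_j \geq C_3(\eps+b).
\end{equation}
Since $\sum_j \rho_j^2e^{-ct\rho_j^2} \leq C/t \leq C\eps^2$, the claim gives $\risk_{t,\omega}(\psi^\star) \leq C(\eps^2+b^2)$. Taking the infimum over $r$ and $\psi_0$ then gives \eqref{eq:oracle}.

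To prove the claim, fix $j$ with $\rho_j \geq AC_2\eps$. Let $k$ be the largest index with $\rho_k \geq C_2\eps$, so that $k \geq j+l$ and $\rho_k<10C_2\eps$. Put $B_*=B(\psi_0,5\rho_k)$ and $W=V_{j+l} \cap B(\psi_0,\rho_j/3)$.

We first bound the prior masses. For $i \leq k$ we have $w_i(\psi_0)^{-1} \leq e^{Ct\eps^2}$. By \eqref{eq:vertical} and \eqref{eq:travel},
\[ \mu_j\{B(\psi_0,\rho_j)\} \leq e^{C(k-j)t\eps^2} \mu_k\{B(\psi_0,\rho_k)\} \leq e^{Ct\eps\rho_j}\,\Pi(B_*), \]
because $(k-j)\eps \leq 10^{k-j}\rho_k=\rho_j$. The same argument started at level zero shows that $\Pi(B_*)>0$. For $j<i \leq j+l$ we have $\rho_j \leq A\rho_i$. So, by \eqref{eq:slack}, at most $\exp(pL+C_2t\eps^2)$ points of $V_i \cap B(\psi_0,\rho_j)$ have $\ell_i=L$. Each of them has $w_i^p \leq e^{-4pL}$, so each inner sum in Lemma~\ref{lem:power} is at most $p^{-1}e^{C_2t\eps^2}$. As $t\eps\rho_j \geq t\eps^2 \geq 1$, that lemma gives
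\begin{equation}
\label{eq:power}
\sum_{u \in W} \mu_{j+l}(u)^p \leq e^{Ct\eps\rho_j}\,\Pi(B_*)^p.
\end{equation}

Next, the numerator. By \eqref{eq:travel}, $\xi_\infty \in \mathcal{A}_j$ implies $\xi_{j+l} \in W$. Let $\Pi_u=\prob(\xi_\infty \in \cdot\,, \ \xi_{j+l}=u)$. This measure has mass $\mu_{j+l}(u)$ and is carried by $B(u,4\rho_j/A)$. By \eqref{eq:excess},
\[ N(\mathcal{A}_j) \leq e^{-\omega t\{\rho_j^2/(6400a)-b^2\}} \sum_{u \in W} e^{\omega\nu(f_u)} Z_u, \qquad Z_u = \int e^{\omega\nu(f_\psi-f_u)} \, \Pi_u(d\psi). \]
To match the factor $a$ in this exponent, we take $p$ and $A^{-1}$ from the start small enough that the left side of \eqref{eq:pair} is at most $1/(12800a)$; call such a pair {\em admissible for $\omega$}. Since $2p \leq 1$, the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:mgf} give
\begin{align*}
\E\,(e^{\omega\nu(f_u)}Z_u)^p & \leq \{\E\,e^{2p\omega\nu(f_u)}\}^{1/2} (\E Z_u)^p \\
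& \leq \mu_{j+l}(u)^p \exp\{ p\omega^2v_\omega(2p+16A^{-2})\,t\rho_j^2 + Ctb^2 \}.
\end{align*}
The map $x \mapsto x^p$ is subadditive, so admissibility and \eqref{eq:power} yield
\[ \E\,N(\mathcal{A}_j)^p \leq \Pi(B_*)^p \exp\{ -p\omega t\rho_j^2/(12800a) + Ct(\eps\rho_j+b^2) \}. \]

For the denominator, Jensen's inequality and Lemma~\ref{lem:loss} give
\[ \E\,\frac{\Pi(B_*)}{N(B_*)} \leq \sup_{\psi \in B_*} \E\,e^{\omega t\ex(\psi)-\omega\nu(f_\psi)} \leq e^{Ct(\eps^2+b^2)}, \]
and therefore $\E\,N(B_*)^{-p} \leq \Pi(B_*)^{-p}e^{Ct(\eps^2+b^2)}$. Finally, $\min(1,x) \leq x^{p/2}$ and the Cauchy--Schwarz inequality give
\begin{align*}
\E\,\Pi_{t,\omega}(\mathcal{A}_j) & \leq \{ \E\,N(\mathcal{A}_j)^p \ \E\,N(B_*)^{-p} \}^{1/2} \\
& \leq \exp\{ -p\omega t\rho_j^2/(25600a) + Ct(\eps\rho_j+b^2) \}.
\end{align*}
This implies \eqref{eq:shell} when $C_3$ is large enough.

{\em Part (b).} By \eqref{eq:rate},
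\begin{equation}
\label{eq:invert}
\eps_t(\psi)>2r \quad \text{implies} \quad tr^2<\K(\psi,r).
\end{equation}
Fix one learning rate $\omega$ at which \eqref{eq:attain} holds, with constant $C' \geq 1$, and put $C_0=8a^2C'$. Given $A$ and $p$, choose another, $\wbar \geq \omega$, with $\wbar c_A/(4\omega) \geq C_0^2/p$. Let $C''$ be its constant in \eqref{eq:attain}.

By equicontinuity there is $\rho_*>0$ such that two members of $\F$ within $A\rho_*$ in $L_2$ are within $\eta_A$ uniformly. Let $S$ and $\psi_0$ be as in Condition~\ref{cond:slack}, and put $H=\log|S|$. If $\rho \geq \rho_*$, then $H$ is bounded by a constant, because $\F$ is totally bounded. Bounded values of $H$ satisfy \eqref{eq:slack}, since $\K \geq 1$. So assume that $\rho<\rho_*$, and that $H$ exceeds twice the constant $C$ of Theorem~\ref{thm:fano}. That theorem applies to $S$, and its bounds are less than $\frac12$.

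If (i) holds, then $C''\eps_{\bar t}(\psi_0)>\kappa\rho$. By \eqref{eq:invert} with $r=\kappa\rho/(2C'')$,
\[ H < \frac{4C''^2}{c_A\kappa^2}\,\K\Bigl(\psi_0,\frac{\kappa\rho}{2C''}\Bigr). \]
If (ii) holds, take $t=\wbar\bar t/(4\omega) \geq C_0^2H/(p\rho^2)$. Then $\eps_t(\psi_i)>\rho/(4a^2C')=2\rho/C_0$, and \eqref{eq:invert} gives $H<p\,\K(\psi_i,\rho/C_0)$. In either case \eqref{eq:slack} holds.

\subsection{Proof of Corollary~\ref{cor:sieve}}

The rate is \eqref{eq:rate} for $\K(\psi,r)=\pen(\min\{K: \|\psi-\psi_K^\perp\| \leq r\})$.

Suppose $\pen(K)/K \to \infty$. Let $S$ be as in Condition~\ref{cond:slack}, and let $K$ be minimal such that all its points are within $\rho/4$ of $\sieve_K$. Then $\max_S\K(\psi,\rho/4)=\pen(K)$. The projections of these points onto $\sieve_K$ are $\rho/2$-separated and lie in a ball of radius $A\rho$. Comparing volumes gives
\[ \log|S| \leq K\log(4A+1) \leq p\,\pen(K)+C_{A,p}. \]
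So Condition~\ref{cond:slack} holds with $C_0=4$, and Theorem~\ref{thm:main}(a) applies.

Conversely, apply Theorem~\ref{thm:main}(b) to the class $\F$ of 1-Lipschitz members of $\Theta$. Let $\psi_0=(m+M)/2$. For each $K$ and all small enough $\rho$, the ball of $\sieve_K$ with center $\psi_0$ and radius $2\rho$ lies in $\F$. By volume, a maximal $\rho$-separated subset of it has at least $2^K$ points. So \eqref{eq:slack} with $A=2$ gives $K\log2 \leq p\,\pen(K)+C_p\,\pen(1)$ for all $K$ and $p>0$. Hence $\pen(K)/K \to \infty$.

\subsection{Proof of Theorem~\ref{thm:escape}}

We start with the usual entropy bound. Let $S \subseteq \F \cap B(\psi_0,A\rho)$ be finite and $\rho$-separated, with $A \geq 1$. Put $C_0=3C_*$, $K^*=\max_S\K(\psi,\rho/C_0)$ and $t=C_0^2K^*/\rho^2$. For $\psi \in S$ we have $C_*\eps_t(\psi)<\rho/2$. So the disjoint events $E_\psi=\{\|\hat\psi_t-\psi\|<\rho/2\}$ satisfy $\prob_\psi(E_\psi) \geq \frac12$.

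The Kullback--Leibler divergence of $\prob_\psi$ from $\prob_{\psi_0}$ is at most $t\|\psi-\psi_0\|^2/m \leq C_0^2A^2K^*/m$. It is at least $\frac12\log\{1/\prob_{\psi_0}(E_\psi)\}-\log2$. Some $\psi \in S$ has $\prob_{\psi_0}(E_\psi) \leq 1/|S|$, so
\begin{equation}
\label{eq:entropy}
\log|S| \leq C_4A^2\max_{\psi \in S}\K(\psi,\rho/C_0), \qquad C_4=\log4+2C_0^2/m.
\end{equation}

{\em Parts (c) and (d).} In (c), $C_4A^2K^* \leq pK^*\lambda(K^*)+C_{A,p}$. In (d), $K^*=\K(\psi_0,\rho/C_0)$. In both cases \eqref{eq:entropy} gives Condition~\ref{cond:slack}.

{\em Part (a).} Choose a pair $(A,p)$ admissible for $\wbar$. It is admissible for every $\omega \leq \wbar$. By \eqref{eq:entropy}, the complexity function $(C_4A^2/p)\K$ satisfies \eqref{eq:slack} for this pair, and hence also for $(60,1)$. The proof of Theorem~\ref{thm:main}(a) used nothing more. Multiplying $\K$ by a constant changes \eqref{eq:rate} by at most that constant.

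{\em Part (b).} We use the uniform prior on a net, as in \citet{ggv}, but with a variable spacing. Fix $t$. Let $e(\psi)$ be the smallest of the numbers $2^jt^{-1/2}$, $j \geq 0$, that is at least $\eps_t(\psi)$. Then $e(\psi) \leq 2\eps_t(\psi)$ and $\K(\psi,2e(\psi)) \leq 4te(\psi)^2$.

Put $u=\min(\underline\omega,\omega_*)$, and choose $\vartheta \geq 2C_0$ with $(4C_4+1)/\vartheta^2 \leq u/(64a)$. Build a set $V$ by going through the values of $e$ in increasing order. At each value, add a maximal family of points having that value which are at distance at least $\vartheta e$ from each other and from all earlier points. Every $\psi \in \F$ is then within $\vartheta e(\psi)$ of some $v_0 \in V$.

A point $v \neq v_0$ of $V \cap B(v_0,r)$ has $e(v) \leq r/\vartheta$. This leaves at most $tr^2/\vartheta^2$ values of $e$. By \eqref{eq:entropy} with $\rho=\vartheta e$ and $A=r/\rho$, each value accounts for at most $\exp(4C_4tr^2/\vartheta^2)$ points. So there are at most $\exp\{utr^2/(64a)\}$ such points in all. In particular $V$ is finite, and we give it the uniform prior.

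Take $v_0$ as the reference point. For $\omega \geq \underline\omega$ we have $\Pi_{t,\omega}(v) \leq e^{-ut\{R_t(v)-R_t(v_0)\}}$, since $\min(1,x) \leq x^{u/\omega}$. By \eqref{eq:safe},
\[ \E\,\Pi_{t,\omega}(r<\|v-v_0\| \leq 2r) \leq \exp\{-utr^2/(16a)+2utb^2\}. \]
Summing over dyadic $r$ with $r^2 \geq 64ab^2$ gives $\risk_{t,\omega}(\psi^\star) \leq C(b^2+1/t)$. As $b^2 \leq C\{\|\psi-\psi^\star\|^2+\eps_t^2(\psi)+\delta^2\}$ and $1/t \leq \eps_t^2(\psi)$, this is \eqref{eq:oracle}.

\section{Proofs of the lemmas}
\label{S:lemmas}

\subsection{Proof of Lemma~\ref{lem:loss}}

We first show that $Q(dx)=q(x)\,dx+Q'(dx)$, where $Q' \geq 0$ and
\begin{equation}
\label{eq:decomp}
0 \leq q \leq M, \qquad \|q-\psi^\star\|^2+Q'(D) \leq \delta^2.
\end{equation}
For the jump record this is trivial. Under discrete sampling it is a standard small-time expansion \citep[cf.][]{figueroa}, as follows.

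Let $d_0>0$ be such that the $d_0$-neighborhood of $D$ lies in $D'$. Call a jump large if its absolute size exceeds $d_1=\min\{d_0/4,\mathrm{dist}(0,D')/2\}$. Let $\lambda_0$ be the rate of large jumps, and let $Z$ be $X(\Delta)$ with the large jumps removed. Then $\E Z^2 \leq C\Delta$, and $\log\E\,e^{\pm yZ} \leq C\Delta(y+y^2e^{yd_1})$ for $y \geq 0$. At $y=(2/d_0)\log(1/\Delta)$ the last bound is at most a constant, so $\prob(|Z|>d_0) \leq C\Delta^2$.

The event that there is exactly one large jump and $|Z| \leq d_0$ contributes to $Q$ the density
\[ q(x) = e^{-\lambda_0\Delta}\,\E\{\psi^\star(x-Z)\,1_{|Z| \leq d_0}\}, \quad x \in D. \]
It satisfies $q \leq M$ and $|q-\psi^\star| \leq C\Delta^{\gamma/2}$. Off that event, $X(\Delta) \in D$ requires at least two large jumps or $|Z|>d_0$. So $Q'(D) \leq C\Delta$, and \eqref{eq:decomp} holds for a suitable $C_X$.

Put $d=\|\psi-\psi_0\|$. Since $\Gamma'(y)=yh'(y)$,
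\[ \ex(\psi) = \int_D\int_{\psi_0(x)}^{\psi(x)}\{y-\psi_0(x)\}\,h'(y)\,dy\,dx + \int_D(\psi_0-q)f_\psi\,dx - \int_D f_\psi\,dQ'. \]
The first term lies between $d^2/(2a)$ and $ad^2/2$. The second is at most $ad\|\psi_0-q\| \leq d^2/(4a)+a^3\|\psi_0-q\|^2$ in absolute value, and the third is at most $aM\delta^2$. This gives \eqref{eq:excess}.

For either kind of data and $|f| \leq aM$,
\begin{equation}
\label{eq:bennett}
\log\E\,e^{s\nu(f)} \leq t\int_D(e^{sf}-1-sf)\,dQ \leq \tfrac12s^2e^{aM|s|}\,t\,(M\|f\|^2+a^2M^2\delta^2).
\end{equation}
Under discrete sampling, the first inequality uses $(1+x)^n \leq e^{nx}$. Taking $f=f_\psi-f_{\psi'}$ and using $M\delta^2 \leq b^2$ gives \eqref{eq:mgf}.

\subsection{Proof of Lemma~\ref{lem:free}}

By \eqref{eq:tangent}, adding to $\chi$ a random signed measure with conditional mean zero does not decrease $\E\,G_i(\chi)$. Taking $\chi=0$ gives the lower bound.

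Since $\eta_A \leq m$, we have $\psi_j \leq 2\psi_0$, and so $t\psi_j \leq (\wbar/\omega)\tau\psi_0$. Add independent points to the process behind $\nu$, to obtain a Poisson process with intensity $(\wbar/\omega)\tau\psi_0$. Let $\tilde\nu$ be its centered version. Then $\E\,G_i(\omega\nu) \leq \E\,G_i(\omega\tilde\nu)$. Now retain each point independently with probability $\omega/\wbar$. The retained points have intensity $\tau\psi_0$, and their centered version $\nu'$ satisfies $\E(\wbar\nu' \mid \tilde\nu)=\omega\tilde\nu$. Hence $\E\,G_i(\omega\tilde\nu) \leq \E\,G_i(\wbar\nu')=F_i$.

For the variances, let $\langle\cdot\rangle$ denote any average over functions $g$ with $|g| \leq aM$ and $\|g\| \leq aR$. For $y>0$ we have $|\log\langle e^{yg(x)}\rangle| \leq ye^{2aMy}\langle|g(x)|\rangle$, and so
\begin{equation}
\label{eq:addone}
\int_D \{\log\langle e^{yg(x)}\rangle\}^2\,dx \leq y^2e^{4aMy}a^2R^2.
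\end{equation}
The Poincar\'e inequality \citep[Theorem~18.7]{last.penrose} states that a square integrable functional $F$ of a Poisson process with intensity $\iota$ satisfies $\V(F) \leq \int\E(D_xF)^2\,\iota(x)\,dx$, where $D_xF$ is the change in $F$ when a point is added at $x$. For $F=G_i(\omega\nu)$, this change is $\log\langle e^{\omega f_\psi(x)}\rangle$, the average being over the tilted prior on $B_i$. By \eqref{eq:addone},
\[ \V\{G_i(\omega\nu)\} \leq tM\omega^2e^{4aM\omega}a^2R^2 \leq CU, \]
because $\omega^2t \leq \wbar^2\bar t$. The same calculation applies to $G_i(\wbar\nu')$.

\subsection{Proof of Lemma~\ref{lem:sudakov}}

We have $|g_i| \leq aM$, $|g_i-g_j| \leq aM$, $\|g_i\| \leq aR$ and $\|g_i-f_{\psi_i}\| \leq \rho/(4a)$. Let $T$ be clipping to $[-1/s,1/s]$. Since $\|f_{\psi_i}\|_\infty \leq a\eta_A=1/s$, also $\|Tg_i-f_{\psi_i}\| \leq \rho/(4a)$. The $f_{\psi_i}$ are $\rho/a$-separated, so
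\begin{equation}
\label{eq:separated}
\|Tg_i-Tg_j\| \geq \rho/(2a), \quad i \neq j.
\end{equation}

Let the points arrive in time with intensity $\psi_0$. Write $\nu_u$ for the centered process at time $u \in [0,\tau]$, so that $\nu''=\nu_\tau$. Define
\[ \Phi_u = \log\sum_{i \in I}e^{s\nu_u(g_i)}, \qquad \pi_i(u)=e^{s\nu_u(g_i)-\Phi_u}, \]
and let $\langle\cdot\rangle_u$ be the average over $i$ with weights $\pi_i(u)$. Between arrivals, $\Phi_u$ has derivative $-s\int_D\langle g(x)\rangle_u\psi_0(x)\,dx$. An arrival at $x$ increases it by $\log\langle e^{sg(x)}\rangle_{u-}$. Compensating the arrivals gives
\[ \Phi_\tau = \log|I| + \int_0^\tau\int_D \log\langle e^{Z(x)}\rangle_u\,\psi_0(x)\,dx\,du + \mathcal{M}, \]
where $Z_i(x)=s\{g_i(x)-\langle g(x)\rangle_u\}$ and $\mathcal{M}$ is the terminal value of a centered martingale. By \eqref{eq:addone}, $\E\mathcal{M}^2 \leq \tau Ms^2e^{4aMs}a^2R^2 \leq CU$. Hence
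\begin{equation}
\label{eq:mart}
\prob(\mathcal{M}<-sU) \leq C/H.
\end{equation}

We bound the drift from below. For all real $z$ we have $e^z \geq 1+z+\min(z^2,1)/3$, and $\log(1+y) \geq 3y/4$ on $[0,1/3]$. Since $\langle Z\rangle=0$ and $s|Tg-T\langle g\rangle| \leq 2\min(|Z|,1)$, at every $x$,
\[ \log\langle e^Z\rangle \geq \tfrac14\langle\min(Z^2,1)\rangle \geq \frac{s^2}{16}\bigl\langle(Tg-T\langle g\rangle)^2\bigr\rangle \geq \frac{s^2}{32}\sum_{i,j}\pi_i\pi_j(Tg_i-Tg_j)^2. \]
Suppose that $\max_i\pi_i(u) \leq \frac12$ for all $u \leq \tau$. Then $\sum_{i \neq j}\pi_i\pi_j \geq \frac12$. By \eqref{eq:separated}, $\psi_0 \geq m$ and the choice of $s$, the double integral is at least
\[ \frac{\tau ms^2\rho^2}{256a^2} = 14as\tau R^2 = 7sU. \]
If also $\mathcal{M} \geq -sU$, then $s\max_i\nu_\tau(g_i) \geq \Phi_\tau-\log|I| \geq 6sU$, as required.

It remains to control the weights. Let $\bar g$ be the unweighted mean of the $g_i$. By Jensen's inequality, $\pi_i(u) \leq |I|^{-1}e^{s\nu_u(g_i-\bar g)}$. By \eqref{eq:bennett} and the choice of $c_A$,
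\[ \log\E\,e^{2s\nu_\tau(g_i-\bar g)} \leq 8s^2e^{2aMs}Ma^2\tau R^2 = H/2. \]
Doob's inequality for the submartingale $e^{2s\nu_u(g_i-\bar g)}$ and a union bound give
\[ \prob\Bigl\{\sup_{u \leq \tau}\max_i\pi_i(u)>\tfrac12\Bigr\} \leq |I|\cdot4|I|^{-2}e^{H/2} \leq 8e^{-H/2}. \]
Together with \eqref{eq:mart}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:doubling}}

Fix $\psi \in \F$ and $k \geq 0$, and write $w=w_{k+1}$. By \eqref{eq:net}, choose $v \in V_{k+1}$ within $\rho_{k+1}$ of $\psi$ with $w(v) \geq w(\psi)$. Put $P=\mu_{k+1}(v)$. The two jump rules give
\begin{equation}
\label{eq:inflow}
\mu_k\{B(v,2\rho_k)\} \leq w(v)^{-3}P, \qquad \mu_k\{B(v,3\rho_k)\} \leq w(v)^{-5}P.
\end{equation}
As $B(\psi,\rho_k) \subseteq B(v,2\rho_k)$, the first of these implies \eqref{eq:vertical}.

We prove \eqref{eq:horizontal} by induction. It is trivial at level zero. Suppose it holds at level $k$ for all points of $\F$. Let $u \in V_{k+1} \cap B(\psi,9\rho_{k+1})$, so that $\|u-v\| \leq \rho_k$. The induction hypothesis at $u$, the inequality $w_k \geq w$, and \eqref{eq:inflow} give
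\[ \mu_k\{B(u,3\rho_k)\} \leq w(u)^{-4}\mu_k\{B(u,\rho_k)\} \leq w(u)^{-4}w(v)^{-3}P. \]
Also $\mu_k\{B(u,2\rho_k)\} \leq \mu_k\{B(v,3\rho_k)\} \leq w(v)^{-5}P$. Both bounds apply to $B(u,2\rho_k)$, and their geometric mean gives
\[ \mu_k\{B(u,2\rho_k)\} \leq w(u)^{-2}w(v)^{-4}P. \]
The mass that reaches $u$ by jumps is therefore at most
\[ w(u)^3\mu_k\{B(u,2\rho_k)\} + w(u)^5\mu_k\{B(u,3\rho_k)\} \leq 2w(u)\,w(v)^{-4}P. \]
By \eqref{eq:kraft}, the sum over all such $u$ is at most $\frac23w(v)^{-4}P$. Default moves that end in $B(\psi,9\rho_{k+1})$ start in $B(\psi,\rho_k)$. By \eqref{eq:inflow}, they carry mass at most $w(v)^{-3}P \leq \frac13w(v)^{-4}P$. Hence
\[ \mu_{k+1}\{B(\psi,9\rho_{k+1})\} \leq w(v)^{-4}P \leq w(\psi)^{-4}\mu_{k+1}\{B(\psi,\rho_{k+1})\}, \]
which completes the induction.

\subsection{Proof of Lemma~\ref{lem:power}}

Write $P=\mu_j\{B(\psi_0,\rho_j)\}$. For $i \geq j$ put
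\[ r_i=\rho_j/3+\rho_i/9, \qquad \Sigma_i=\sum_{u \in V_i \cap B(\psi_0,r_i)}\mu_i(u)^p. \]
Since $r_j<\rho_j/2$, the sum $\Sigma_j$ has at most one term, and $\Sigma_j \leq P^p$.

Let $v \in V_{i+1} \cap B(\psi_0,r_{i+1})$. Default moves to $v$ start in $B(\psi_0,r_i)$, because $r_{i+1}+\rho_{i+1}=r_i$. Jumps to $v$ carry mass at most $w_{i+1}(v)\,\mu_i\{B(v,3\rho_i)\}$. By \eqref{eq:travel}, $\xi_i \in B(v,3\rho_i)$ implies $\xi_j \in B(\psi_0,9\rho_j)$. So \eqref{eq:horizontal} bounds this mass by $w_{i+1}(v)\,w_j(\psi_0)^{-4}P$.

Each point has only one default destination, and $x \mapsto x^p$ is subadditive. Therefore
\[ \Sigma_{i+1} \leq \Sigma_i + w_j(\psi_0)^{-4}P^p\sum_{v \in V_{i+1} \cap B(\psi_0,\rho_j)}w_{i+1}(v)^p. \]
Summing over $i=j,\ldots,j+l-1$ and using $r_{j+l} \geq \rho_j/3$ proves the lemma.

\end{document}
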